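# Critical Asymptotics of Unrestricted VAEs: Discrete Decoders and the Rate-Distortion Curve Just Above the Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

When a beta-VAE is trained on a signal corrupted by Gaussian noise of variance $\eta$, the best choice of $\beta$ for signal recovery in the large-dataset limit is $\beta=\eta$. In the linear VAE, overshooting this value by $\varepsilon$ causes an error of order $\varepsilon^2$. This study determines the effect of the overshoot when the encoder and decoder are unrestricted and the signal is bounded. For a scalar signal whose density has power-law endpoints, we prove that the optimal decoder takes $(1+o(1))(\tau/\varepsilon)^{1/4}$ values, distributed according to the arcsine law. The constant $\tau$ depends only on the endpoint exponents. The signal recovery error is of order $\sqrt\varepsilon$, and we find its leading constant. Nevertheless, the rate-distortion curve leaves the Shannon lower bound by only $\exp[-(\frac12+o(1))(\tau/\varepsilon)^{1/4}\log(1/\varepsilon)]$. We also determine the dataset size needed to detect the overshoot.

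## 1 Introduction

Variational autoencoders (VAEs) [1] generate data by passing a random latent variable through a decoder. Their objective combines a distortion and a rate. The beta-VAE [2] weights the rate by a parameter $\beta$, and varying $\beta$ traces a rate-distortion (RD) curve [3].

Ichikawa and Hukushima [4] analyzed this parameter for a linear VAE trained on a signal of strength $\rho$ in noise of variance $\eta$. In the large-dataset limit, they found that the posterior collapses at $\beta=\rho+\eta$ and that the signal is best recovered at $\beta=\eta$. At $\beta=\eta+\varepsilon$, their signal recovery error is
$$(\sqrt\rho-\sqrt{\rho-\varepsilon})^2\sim\varepsilon^2/(4\rho).$$
A small overshoot is therefore almost harmless, and for finite datasets they find it beneficial.

Their data model permits non-Gaussian signals, but a linear VAE sees only second moments. This raises a question: *what does a VAE that can learn the whole signal distribution generate when $\beta$ is slightly too large?* To fit the data exactly, it would have to remove a Gaussian of variance $\varepsilon$ from the signal itself, which is impossible for a bounded signal. We determine what it does instead.

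**Contributions.** For a signal on $[-1,1]$, put $K=(\tau/\varepsilon)^{1/4}$. We prove the following as $\varepsilon\downarrow0$.

- The optimal decoder takes $(1+o(1))K$ values. The constant $\tau$ is given by a variational problem at the endpoints of the support. It does not depend on the noise level or the interior of the density.
- These values follow the arcsine law, and the signal recovery error is asymptotic to an explicit multiple of $K^{-2}$.
- At squared error $\eta+\varepsilon$, the RD function exceeds the Shannon lower bound by $\exp[-(2+o(1))K\log K]$.
- The smallest overshoot detectable from $n$ scalar observations is asymptotic to $16\tau(\log\log n/\log n)^4$.

**Notation.** The density of $\mathcal N(0,v)$ or $\mathcal N(0,vI_d)$ is $\varphi_v$, and $Z$ is an independent standard normal variable. We write $Pf=\int f\,dP$. The norm $\|\cdot\|$ is that of $L^2(P)$, and $\|\cdot\|_\infty$ is the supremum on $[-1,1]$. Polynomials are real. Constants $c,C>0$ may depend on fixed parameters, but not on $\varepsilon$.

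## 2 Related work

**Linear VAEs.** Posterior collapse in linear VAEs is studied in [5, 6], and its dataset-size dependence in [4]. A linear decoder always generates a Gaussian law, so the transition considered here cannot occur in these models.

**Discrete solutions of RD problems.** Fix [7] and Rose [8] studied the discreteness of optimal reproductions under squared error, which sets in when the Shannon lower bound ceases to be tight. Yang et al. [9], building on [10], identified the problem with maximum-likelihood deconvolution. They solved it for $\beta\le\eta$ and illustrated numerically the singular solutions beyond that point. To our knowledge, neither the number of atoms nor the size of the gap near this transition has been determined. The transition at the opposite end of the curve, near zero rate, is studied in [11]. Counting laws for the related channel-capacity problem appear in [12, 13].

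**Moments of Gaussian mixtures.** Lindsay [14] estimated a noise variance by locating where a deconvolved moment matrix loses positivity. Proposition 5.4 gives the asymptotics of that threshold as the matrix grows. We borrow the comparison between moments and divergences from Wu and Yang [15]; see also [16] for approximation with a prescribed number of atoms. Atoms have been counted through complex zeros by Polyanskiy and Wu [17], and through total positivity [18] by Dytso et al. [19]. Our endpoint limit uses normal families in the manner of Lubinsky [20].

## 3 Background

### 3.1 Variational autoencoders

With prior $\mathcal N(0,I_k)$, decoder $\mathcal N(\mathbf g(\mathbf z),I_d)$ and encoder $e(\mathbf z|\mathbf x)$, the beta-VAE objective is, up to a constant,
$$\mathbb E_{\mathbf x}\Big[\tfrac12\mathbb E_{e}|\mathbf x-\mathbf g(\mathbf z)|^2+\beta D_{\rm KL}[e(\cdot|\mathbf x)\,\|\,\mathcal N(0,I_k)]\Big].\tag{1}$$
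In the large-dataset limit, $\mathbf x$ is drawn from the population density $p$.

### 3.2 The RD function

For a scalar source $X$, let $R(D)=\inf\{I(X;Y):\mathbb E(X-Y)^2\le D\}$. The Shannon lower bound is $R_{\rm SLB}(D)=h(X)-\frac12\log(2\pi eD)$, where $h$ is differential entropy. Define
$$\Delta(\beta)=\min_Q D_{\rm KL}[p\,\|\,Q*\varphi_\beta].$$
Lagrange duality [21, 9] gives
$$R(D)-R_{\rm SLB}(D)=\sup_{\beta>0}\Big\{\Delta(\beta)-\tfrac12\Big(\frac D\beta-1-\log\frac D\beta\Big)\Big\},\tag{2}$$
and the expression in braces is concave in $1/\beta$. The function $\Delta$ is nondecreasing, because increasing $\beta$ shrinks the family of mixtures.

## 4 Setting

**Data model.** As in [4], let $\mathbf x=W^*\mathbf s+\sqrt\eta\,\boldsymbol\xi$. Here $W^*\in\mathbb R^{d\times k^*}$ has orthonormal columns, $\eta>0$, and $\boldsymbol\xi$ is standard Gaussian and independent of $\mathbf s$. The factors $s_1,\dots,s_{k^*}$ are independent and bounded. We absorb the signal strength into them.

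**VAE model.** The latent dimension is any $k\ge1$. The decoder mean $\mathbf g$ is any measurable map, and the encoder is any conditional distribution. The law $Q$ of $\mathbf g(\mathbf z)$ under the prior is called the *generated law*. The following reduction is standard [8, 9, 22]; Appendix A recalls the proof.

**Proposition 4.1.** *All minimizers of (1) have the same generated law $Q_\beta$. It is the unique minimizer of $D_{\rm KL}[p\|q]$ over $q=Q*\varphi_\beta$, and is characterized by*
$$G(y):=1-\int\varphi_\beta(x-y)\frac{p(x)}{q(x)}\,dx\ge0\quad\text{for all }y.\tag{3}$$
*For $\beta\le\eta$, it is the law of $W^*\mathbf s+\sqrt{\eta-\beta}\,\boldsymbol\xi$. For $\beta>\eta$, it is the law of $W^*\mathbf y$, where the $y_l$ are independent and the law of $y_l$ solves the scalar problem for $s_l+\sqrt\eta Z$.*

**Evaluation metrics.** Let $N$ be the number of points in the support of $Q_\beta$. The signal recovery error $\mathcal E$ is the squared 2-Wasserstein distance from $Q_\beta$ to the law of $W^*\mathbf s$. For one Gaussian factor and a linear decoder, this is the error of [4] with the sign of the decoder aligned.

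**Critical limit.** We fix the data model, set $\beta=\eta+\varepsilon$, and let $\varepsilon\downarrow0$. By Proposition 4.1, it suffices to study $X=S+\sqrt\eta Z$ with scalar $S\sim P$. We write $Q=Q_\beta$ and $\Delta=\Delta(\beta)$.

## 5 Asymptotic formulae

**Assumption 5.1.** The law $P$ has density $(1-y)^a(1+y)^b h_0(y)$ on $(-1,1)$, where $a,b>-1$ and $h_0$ is positive and continuous on $[-1,1]$.

After an affine change of variable, this includes the uniform law and all beta laws.

**Definition 5.2.** Let $\mathcal F_a$ consist of the real entire functions $F$ such that $\int_0^\infty F^2s^a\,ds<\infty$ and, for some $C$,
$$|F(u^2/2)|\le C(1+|u|)^Ce^{|\operatorname{Im}u|}\qquad(u\in\mathbb C).$$
Set
$$\mathcal I_\sigma(F)=\sum_{j\ge0}\frac{(-\sigma/2)^j}{j!}\int_0^\infty(F^2)^{(2j)}(s)\,s^a\,ds,$$
$$\tau_a=\inf\{\sigma>0:\mathcal I_\sigma(F)<0\text{ for some }F\in\mathcal F_a\}.$$

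Appendix B shows that the series converges and that $0<\tau_a<\infty$. Throughout,
$$\tau=\min(\tau_a,\tau_b),\qquad K=(\tau/\varepsilon)^{1/4}.$$

**Theorem 5.3 (Asymptotics of the optimal VAE).** *Under Assumption 5.1, the following hold as $\varepsilon\downarrow0$.*

1. *The generated law has finite support, and $N\sim K$.*
2. *The uniform distribution on its atoms converges weakly to $dy/(\pi\sqrt{1-y^2})$ on $(-1,1)$.*
3. *The signal recovery error satisfies*
$$\mathcal E\sim\frac{\pi^2}{12}\,\mathbb E[1-S^2]\,\sqrt{\varepsilon/\tau}.$$
4. *Both $\Delta$ and $d_H^2:=\int(\sqrt p-\sqrt q)^2$ equal $\exp[-(2+o(1))K\log K]$.*

The proof is in Appendix C. Its main object is the backward heat functional
$$Lf=\mathbb E f(S+i\sqrt\varepsilon Z)=\sum_{j\ge0}\frac{(-\varepsilon/2)^j}{j!}Pf^{(2j)}.\tag{4}$$
We use the series only for functions of exponential type. Since $L[\varphi_\beta(x-\cdot)]=p(x)$, the functional $L$ would fit the data exactly if it were a probability measure. The next result locates the degree at which it stops behaving like one.

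**Proposition 5.4.** *Fix $\delta\in(0,1)$. There is $c>0$ such that, for small $\varepsilon$:*

- *$L(f^2)\ge c\|f\|^2$ for every polynomial of degree at most $(1-\delta)K$;*
- *$L(f^2)\le-c\|f\|^2$ for some nonzero polynomial of degree at most $(1+\delta)K$.*

The optimal VAE matches the moments of $L$ almost up to degree $2K$, and so resembles a $K$-point Gauss quadrature. Near the endpoints, quadrature nodes are about $K^{-2}$ apart. Positivity fails when this spacing reaches the diffusion length $\sqrt\varepsilon$, which explains the exponent $1/4$.

## 6 Results

### 6.1 Signal recovery error

Proposition 4.1 and scaling extend the theorem to the full data model, since squared Wasserstein distance is additive over products.

**Corollary 6.1.** *Suppose $s_l=\mu_l+r_lS_l$, where $r_l>0$ and $S_l$ satisfies Assumption 5.1 with constant $\tau^{(l)}$. For every $d\ge k^*$ and $k\ge1$,*
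$$N\sim\prod_{l=1}^{k^*}\Big(\frac{\tau^{(l)}r_l^2}{\varepsilon}\Big)^{1/4},\qquad \mathcal E\sim\frac{\pi^2\sqrt\varepsilon}{12}\sum_{l=1}^{k^*}\frac{r_l\,\mathbb E[1-S_l^2]}{\sqrt{\tau^{(l)}}}.$$

At $\beta=\eta-\varepsilon$, Proposition 4.1 gives $\mathcal E\le d\varepsilon$. In fixed dimension, a small overshoot is therefore much more costly than an equal undershoot.

For the uniform law, a Rayleigh–Ritz computation with the Bessel transforms $F(s)=\int_0^1J_0(\sqrt{2sv})f(v)\,dv$ of quadratics $f$ suggests $\tau_0\approx13.6$. This gives $N\approx1.9\,\varepsilon^{-1/4}$ and $\mathcal E\approx0.15\sqrt\varepsilon$. These decimals are uncertified and are not used in any proof.

### 6.2 RD curve

**Corollary 6.2.** *Under Assumption 5.1, $R(D)=R_{\rm SLB}(D)$ for $D\le\eta$, and*
$$R(\eta+\varepsilon)-R_{\rm SLB}(\eta+\varepsilon)=\exp\Big[-\big(\tfrac12+o(1)\big)(\tau/\varepsilon)^{1/4}\log\tfrac1\varepsilon\Big].$$

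*Proof.* For $D\le\eta$, the reproduction $S+\sqrt{\eta-D}\,Z$ attains the bound, as in [9]. Let $D=\eta+\varepsilon$ and $\beta_1=\eta+(1+\delta)\varepsilon$. The expression in (2) equals $\Delta(D)>0$ at $\beta=D$. At $\beta_1$ it is at most $\Delta(\beta_1)-c\varepsilon^2<0$, so by concavity it stays negative for $\beta>\beta_1$. The gap thus lies between $\Delta(D)$ and $\Delta(\beta_1)$. Apply Theorem 5.3(4) and let $\delta\downarrow0$. ∎

The departure from the Shannon lower bound vanishes to every order in $\varepsilon$, although the generated law changes from continuous to finitely supported.

### 6.3 Dataset-size dependence

**Corollary 6.3.** *Let $\varepsilon=16\gamma\tau(\log\log n/\log n)^4$ with $\gamma>0$ fixed. The total variation distance between $p^{\otimes n}$ and $q^{\otimes n}$ tends to $0$ if $\gamma<1$ and to $1$ if $\gamma>1$.*

*Proof.* Theorem 5.3(4) gives $d_H^2=n^{-\gamma^{-1/4}+o(1)}$. The Hellinger affinity $(1-d_H^2/2)^n$ therefore tends to $1$ or $0$, respectively. ∎

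Below this threshold, no test on $n$ held-out observations of the signal coordinate distinguishes the discrete model from the truth. When $d>k^*$, the remaining coordinates reveal $\eta$ much more accurately. This supports estimating $\eta$ from the bulk of the spectrum, as is done in [4].

## 7 Conclusion

For an unrestricted VAE and a bounded signal, the optimal value $\beta=\eta$ is a critical point. Just above it, the number of decoder values per factor, the signal recovery error and the RD gap are all governed by the single scale $(\tau/\varepsilon)^{1/4}$.

These results concern the exact optimum of the population objective. That objective is very flat, since $Q=P$ is already within $O(\varepsilon^2)$ of optimal. We make no claim about approximate training, Gaussian encoders, or the minimizer of the empirical objective.

## References

1. D. Kingma, M. Welling. Auto-encoding variational Bayes. arXiv:1312.6114.
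2. I. Higgins et al. beta-VAE: Learning basic visual concepts with a constrained variational framework. ICLR, 2017.
3. A. Alemi et al. Fixing a broken ELBO. ICML, 2018.
4. Y. Ichikawa, K. Hukushima. High-dimensional asymptotics of VAEs: Threshold of posterior collapse and dataset-size dependence of rate-distortion curve. arXiv:2309.07663.
5. J. Lucas, G. Tucker, R. Grosse, M. Norouzi. Don't blame the ELBO! NeurIPS, 2019.
6. Z. Wang, L. Ziyin. Posterior collapse of a linear latent variable model. NeurIPS, 2022.
7. S. Fix. Rate distortion functions for squared error distortion measures. Allerton Conference, 1978.
8. K. Rose. A mapping approach to rate-distortion computation and analysis. IEEE Trans. Inf. Theory 40, 1994.
9. Y. Yang, S. Eckstein, M. Nutz, S. Mandt. Estimating the rate-distortion function by Wasserstein gradient descent. arXiv:2310.18908.
10. P. Rigollet, J. Weed. Entropic optimal transport is maximum-likelihood deconvolution. C. R. Math. 356, 2018.
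11. The first phase transition in rate-distortion theory with Bregman losses: Support bifurcation near zero rate. arXiv:2612.40972.
12. M. Abbott, B. Machta. A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. J. Stat. Phys. 176, 2019.
13. Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel. arXiv:2612.08808.
14. B. Lindsay. Moment matrices: Applications in mixtures. Ann. Statist. 17, 1989.
15. Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist. 48, 2020.
16. Y. Ma, Y. Wu, P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
17. Y. Polyanskiy, Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
18. S. Karlin. *Total Positivity*. Stanford University Press, 1968.
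19. A. Dytso, S. Yagli, H. V. Poor, S. Shamai. The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points. IEEE Trans. Inf. Theory 66, 2020.
20. D. Lubinsky. Universality limits at the hard edge of the spectrum for measures with compact support. IMRN, 2008.
21. T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.
22. B. Lindsay. The geometry of mixture likelihoods: A general theory. Ann. Statist. 11, 1983.
23. J. Vaaler. Some extremal functions in Fourier analysis. Bull. Amer. Math. Soc. 12, 1985.

## Appendix A: Review of the optimality conditions

**Proof of Proposition 4.1.** By the Gibbs variational principle, minimizing (1) over the encoder gives $\beta D_{\rm KL}[p\|Q*\varphi_\beta]$ plus a constant. Every probability law $Q$ is generated by some measurable decoder.

By Fatou's lemma, $-\int p\log q$ is lower semicontinuous on the vaguely compact set of subprobability measures. A minimizer therefore exists, and it must have mass one. Strict convexity in $q$ and injectivity of Gaussian convolution give uniqueness.

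Differentiating toward a point mass gives (3). Conversely, (3) implies $\int p\log(q'/q)\le-\int G\,dQ'\le0$ for every competitor $q'=Q'*\varphi_\beta$.

For $\beta\le\eta$, the stated law fits $p$ exactly. For $\beta>\eta$, rotate so that $p$ is a product. Then $1-G$ factorizes for product $Q$, so the product of the scalar minimizers satisfies (3). In a pure-noise coordinate the minimizer is $\delta_0$, for which $1-G(y)=e^{-\varepsilon y^2/(2\beta^2)}$. ∎

**Consequences in the scalar case.** Since $Q$ charges some bounded interval,
$$q(x)\ge c\,\varphi_\beta(x)e^{-C|x|},\tag{5}$$
initially with constants depending on $\varepsilon$. As $\beta>\eta$, the ratio $p/q$ is bounded and vanishes at infinity. Thus $G$ is entire and tends to $1$ at $\pm\infty$. Since $G\ge0$ and $\int G\,dQ=0$, the support of $Q$ is finite, and $G=G'=0$ on it.

The joint law $Q(dy)\varphi_\beta(x-y)p(x)q(x)^{-1}dx$ has marginals $Q$ and $p$. The condition $G'=0$ says that $Y=\mathbb E[X|Y]$. Hence (compare [9, Proposition 4.3])
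$$Q|y|^j\le\mathbb E|X|^j\le(Cj)^{j/2}\qquad(j\ge1).\tag{6}$$
In particular, (5) holds uniformly for small $\varepsilon$.

## Appendix B: Proof of Proposition 5.4

### B.1 Polynomial inequalities

We need Markov–Bernstein inequalities with explicit dependence on the weight.

**Lemma B.1.** *Let $w=(1-y)^{a'}(1+y)^{b'}e^{ty}$ on $(-1,1)$, with $\nu=1+\min(a',b')>0$. Put*
$$\kappa_1=m(m+3+a'+b'+2|t|),\qquad\kappa_2=\frac{a'+b'+3+|t|}{\nu}+\frac{\kappa_1}{\nu^2}.$$
*Every polynomial $f$ of degree at most $m$ satisfies*
$$\int(1-y^2)f'^2w\le\kappa_1\int f^2w,\qquad\int f^2w\le\kappa_2\int(1-y^2)f^2w.$$

*Proof.* Let $w_j=(1-y^2)^jw$ and $I_j=\int(f^{(j)})^2w_j$. Then $w_{j+1}'=v_jw_j$, where
$$v_j=-(a'+j+1)(1+y)+(b'+j+1)(1-y)+t(1-y^2).$$
With $g=f^{(j+1)}$, integration by parts gives
$$I_{j+1}=-\int f^{(j)}\big((1-y^2)g'+v_jg\big)w_j,$$
$$\int\big((1-y^2)g'+v_jg\big)^2w_j=I_{j+2}-\int g^2v_j'w_{j+1}.$$
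By Cauchy–Schwarz, for $j<\deg f$,
$$I_{j+1}/I_j\le I_{j+2}/I_{j+1}+a'+b'+2j+2+2|t|.$$
Summing proves the first inequality with constant $\kappa_1-2m$. It therefore holds with constant $\kappa_1$ for both $w$ and $w_1$.

Next,
$$(yw_1)'=-[(a'+1)(1+y)+(b'+1)(1-y)]w+(a'+b'+3+ty)w_1.$$
Multiplying by $f^2$ and integrating gives
$$2\nu\int f^2w\le(a'+b'+3+|t|)\int f^2w_1+2\int yff'w_1.$$
The last term is at most $\nu\int f^2w+\nu^{-1}\int f'^2w_2$. The first inequality for $w_1$ finishes the proof. ∎

Take $t=0$, $a'=a$ and $b'=b$. For polynomials of degree at most $m$, with $m\ge1$, we obtain
$$\|\sqrt{1-y^2}f'\|\le Cm\|f\|,\qquad\|f'\|\le Cm^2\|f\|.\tag{7}$$
Leibniz's rule in (4) then gives
$$|L(fg)-P(fg)|\le(e^{C\varepsilon m^4}-1)\|f\|\|g\|.\tag{8}$$
We also use two classical bounds, valid for complex $z$ and intervals $I\subset[-1,1]$:
$$|f(z)|\le(1+2|z|)^m\|f\|_\infty,\qquad\sup_I|f|\le(Cm/|I|)^C\int_I|f|\,dP.\tag{9}$$
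The first follows from Bernstein's bound $|f(\cos\theta)|\le e^{m|\operatorname{Im}\theta|}\|f\|_\infty$. For the second, Markov's inequality shows that $|f|$ is at least half its maximum on a subinterval of length $|I|/(4m^2)$.

### B.2 The endpoint limit

**Step 1: compactness.** Let $\lambda\to\infty$, and consider polynomials with $\deg f\le(1+o(1))\lambda$ and $\|f\|\le C$. Define
$$F^+_\lambda(s)=c_+\lambda^{-a-1}f(1-s/\lambda^2),\qquad c_+^2=2^bh_0(1),$$
and define $F^-_\lambda$ symmetrically at $-1$. The function
$$\zeta^{\deg f}f\big((\zeta+\zeta^{-1})/2\big)(1-\zeta)^{a+1/2}(1+\zeta)^{b+1/2}$$
has bounded norm in the Hardy space $H^2$ of the disc. Its modulus is thus at most $C(1-|\zeta|^2)^{-1/2}$. Taking $\zeta=e^{iu/\lambda}$ and using evenness, we find, for $|u|\le\lambda/2$,
$$\lambda^{-a-1}|f(\cos(u/\lambda))|\le C|u|^{-a-1/2}|\operatorname{Im}u|^{-1/2}e^{(1+o(1))|\operatorname{Im}u|}.$$
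Averaging over unit discs removes the factor $|\operatorname{Im}u|^{-1/2}$ for $|u|\ge2$, and the maximum principle covers $|u|\le2$.

By Montel's theorem and Fatou's lemma, a subsequence of $F_\lambda^\pm$ converges locally uniformly to $F^+\in\mathcal F_a$ and $F^-\in\mathcal F_b$, with
$$\mathcal I_0(F^+)+\mathcal I_0(F^-)\le\liminf\|f\|^2.\tag{10}$$
Here the forms for $F^-$ use the exponent $b$. By (7), the $j$th derivatives of $F^\pm$ have weighted $L^2$ norms at most $C^j\liminf\|f\|$.

If $\varepsilon\lambda^4\to\sigma$, then along this subsequence
$$L(f^2)-P(f^2)\to\sum_\pm\big[\mathcal I_\sigma(F^\pm)-\mathcal I_0(F^\pm)\big].\tag{11}$$
Indeed, the $j$th term of (4) is at most $C^j/j!$, so we may pass to the limit term by term. For $j\ge1$, every Leibniz product contains a differentiated factor. By the first bound in (7), the region $1-y^2\ge M/\lambda^2$ contributes $O(M^{-1/2})$. On the remaining region we use locally uniform convergence, and then let $M\to\infty$.

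**Step 2: every $F\in\mathcal F_a$ occurs.** Let $\Phi(u)=F(u^2/2)(\sin\gamma u/\gamma u)^M$, with $M$ a large integer. By Poisson summation,
$$f(\cos\theta)=c_+^{-1}\lambda^{a+1}\sum_{l\in\mathbb Z}\Phi(\lambda(\theta+2\pi l))$$
defines a polynomial of degree at most $(1+M\gamma)\lambda$. On $[0,\pi]$, the terms with $l\ne0$ are uniformly negligible. Hence $F^+_\lambda(s)\to\Phi(\sqrt{2s})$ uniformly on bounded subsets of $[0,\infty)$, and
$$\|f\|^2\to\int_0^\infty\Phi(\sqrt{2s})^2s^a\,ds.$$
Letting $\gamma\to0$ slowly gives a sequence as in Step 1 with $F^+=F$ and $\|f\|^2\to\mathcal I_0(F)$. By (10), $F^-=0$.

Consequently, $\mathcal I_0(F^{(j)})\le C^{2j}\mathcal I_0(F)$ for every $F\in\mathcal F_a$. The series in Definition 5.2 converges, and
$$|\mathcal I_\sigma(F)-\mathcal I_0(F)|\le(e^{C\sigma}-1)\mathcal I_0(F).$$
Thus $\tau_a>0$.

**Step 3: the threshold is sharp and finite.** The class $\mathcal F_a$ is invariant under real translations, because a suitable square root of $u^2+2v$ lies within $\sqrt{2|v|}$ of $u$. Put $U_\sigma(v)=\mathcal I_\sigma(F(\cdot+v))$. By Step 2, $U_0$ is entire of exponential type and $U_\sigma=e^{-\sigma\partial^2/2}U_0$. Therefore
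$$U_\sigma=U_{\sigma'}*\varphi_{\sigma'-\sigma}\qquad(0\le\sigma<\sigma').\tag{12}$$

If $\sigma<\sigma'<\tau_a$ and $F\ne0$, then $U_{\sigma'}$ is nonnegative and not identically zero. Hence $\mathcal I_\sigma(F)>0$. If $\sigma'>\tau_a$, choose $\sigma<\sigma'$ and $F$ with $\mathcal I_\sigma(F)<0$. By (12), some translate of $F$ has $\mathcal I_{\sigma'}<0$.

Suppose $\tau_a=\infty$. By (12), $U_0(v)e^{v^2/(2\sigma')}$ is the Laplace transform of a nonnegative function for every $\sigma'$. Letting $\sigma'\to\infty$ shows that $\log U_0$ is convex. Take $F(u^2/2)=(M\sin(u/M)/u)^M$ with $M$ large. Then $U_0(v)\to0$ as $v\to+\infty$, so convexity forces $\log U_0$ to grow at least linearly at $-\infty$. This contradicts $\log U_0(v)\le C(1+\sqrt{|v|})$.

**Step 4: conclusion.** Take $\lambda=(1-\delta)K$, so that $\sigma=(1-\delta)^4\tau$. For $\deg f\le\lambda$ and $\|f\|=1$, every subsequential limit of $L(f^2)$ has the form
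$$\big[1-\mathcal I_0(F^+)-\mathcal I_0(F^-)\big]+\mathcal I_\sigma(F^+)+\mathcal I_\sigma(F^-).$$
This is strictly positive by (10) and Step 3, which proves the first assertion.

For the second, assume by reflection that $\tau=\tau_a$, and take $\lambda=(1+\delta/2)K$. Apply Step 2 and (11) to an $F$ with $\mathcal I_{\varepsilon\lambda^4}(F)<0$. ∎

## Appendix C: Proof of Theorem 5.3

### C.1 The divergence

**Upper bound.** Let $m=\lfloor(1-\delta)K\rfloor$. By Proposition 5.4, $L$ has an $m$-point Gauss quadrature $Q_m$: a probability measure agreeing with $L$ up to degree $2m-1$. Its nodes are values of $L(yf^2)/L(f^2)$ with $\deg f<m$. By (8) and Proposition 5.4, they are bounded by $C$.

Let $\mu=\mathbb ES$, which is also the mean of $Q_m$. Jensen's inequality gives $Q_m*\varphi_\beta(x)\ge c\varphi_\beta(x-\mu)$. Bounding relative entropy by $\chi^2$ and expanding in Hermite polynomials, as in [15], gives
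$$\Delta\le C\sum_{j\ge2m}\frac{[L(y-\mu)^j-Q_m(y-\mu)^j]^2}{\beta^jj!}\le\sum_{j\ge2m}\Big[\frac{C^j}{j!}+(C\varepsilon)^j\Big]\le e^{-2m\log m+Cm}.$$
We used $|L(y-\mu)^j|\le(2+\sqrt{\varepsilon j})^j$.

**Lower bound.** For $\deg f\le j$, put $f^\sharp(x)=\mathbb Ef(x+i\sqrt\beta Z)$. Then $\int f^\sharp q=Qf$ and $\int f^\sharp p=Lf$. By (6) and (9), $\int(f^\sharp)^2(p+q)\le(Cj)^j\|f\|_\infty^2$. Cauchy–Schwarz yields
$$|Qf-Lf|\le d_H\,(Cj)^{j/2}\|f\|_\infty.\tag{13}$$
For the second polynomial in Proposition 5.4, $Q(f^2)\ge0$, while (9) gives $L(f^2)\le-K^{-C}\|f\|_\infty^2$. Applying (13) to $f^2$, we obtain
$$d_H\ge K^{-C}(CK)^{-(1+\delta)K}.$$
Since $d_H^2\le\Delta$ and $\delta$ is arbitrary, part 4 follows.

Inserting part 4 into (13), we get, for fixed $\delta$ and small $\varepsilon$,
$$|Qf-Lf|\le e^{-\delta K\log K/2}\|f\|_\infty\qquad(\deg f\le2(1-\delta)K).\tag{14}$$
Let $T_m$ be the Chebyshev polynomial of degree $m=\lfloor(1-\delta)K\rfloor$. Combining (14) with (8) and $|Ly^j|\le(1+\sqrt{\varepsilon j})^j$ gives
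$$Q(T_m^2)\le C,\qquad Q\big(y^{2\lfloor K/2\rfloor}\big)\le2.\tag{15}$$

### C.2 Atoms in a bounded interval

Let $N_0$ count the atoms in $[-2,2]$, and put $\chi^2=\int(p-q)^2/q\ge\Delta$. Since $G(z)=\int\varphi_\beta(x-z)(q-p)/q\,dx$, Cauchy–Schwarz and (5) give
$$|G(z)|\le C\chi e^{C|z|^2}.$$
Divide $G$ by its $N_0$ double zeros and apply the maximum principle on $|z|\le\sqrt K$. This gives
$$|G(z)|\le\chi e^{CK}(5/\sqrt K)^{2N_0}\qquad(|z|\le2).$$
On the other hand, Fubini's theorem gives $LG=1-\int p^2/q=-\chi^2$. The event $|S+i\sqrt\varepsilon Z|>2$ contributes at most $C\chi e^{-c/\varepsilon}$ to $|LG|$. Therefore
$$\sqrt\Delta\le\chi\le e^{CK}(5/\sqrt K)^{2N_0}+Ce^{-c/\varepsilon}.$$
By part 4,
$$N_0\le(1+o(1))K.\tag{16}$$

### C.3 Positions of the atoms and signal recovery error

Write $S=\cos\Theta$, and let $\omega$ be the density of $\Theta\in(0,\pi)$.

**Lemma C.1.** *Uniformly for $\theta_0\in[K^{-2/3},\pi-K^{-2/3}]$, every open or closed half-line $I$ with endpoint $\cos\theta_0$ satisfies*
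$$|Q(I)-P(I)|\le(1+o(1))\frac{\pi\omega(\theta_0)}{2K}.$$

*Proof.* In this range, $\omega(\theta_0)\ge K^{-C}$. Also $\omega(\theta)/\omega(\theta_0)\to1$ uniformly in the window $|\theta-\theta_0|\le K^{-3/4}$. Fix a small $\delta>0$ and an even $M\ge4$ so large that $K^{-M/4}=o(\omega(\theta_0)/K)$.

*A majorant with fast decay.* Beurling's function $B$ [23] is entire of exponential type $2\pi$ and bounded on $\mathbb R$. It satisfies $B\ge\operatorname{sgn}$ and $\int(B-\operatorname{sgn})=1$. Write $\operatorname{sinc}u=\sin u/u$ and let
$$\Phi_0(x)=-1-c\int_{-\infty}^xu\operatorname{sinc}^{2M}\big((u+1)/M\big)\,du,$$
with $c>0$ chosen so that $\Phi_0(+\infty)=1$. This function increases up to $0$ and then decreases, so $\Phi_0\ge\operatorname{sgn}$. Set
$$\Phi(x)=\operatorname{sinc}^M(\gamma x)B(x)+(1-\operatorname{sinc}^M(\gamma x))\Phi_0(x).$$
Then $\Phi\ge\operatorname{sgn}$. For small fixed $\gamma$, dominated convergence gives $\int(\Phi-\operatorname{sgn})\le1+\delta$. Moreover,
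$$|\Phi(z)-\operatorname{sgn}\operatorname{Re}z|\le Ce^{2\pi(1+\delta)|\operatorname{Im}z|}(1+|\operatorname{Re}z|)^{-M},$$
where $\Phi_0$ is estimated by integrating its derivative along horizontal lines.

With $\lambda=(1-2\delta)K/\pi$, define
$$g(\cos\theta)=\tfrac12\sum_{l\in\mathbb Z}\big[\Phi(\lambda(\theta_0+\theta+2\pi l))+\Phi(\lambda(\theta_0-\theta-2\pi l))\big].$$
By Poisson summation, $g$ is a polynomial of degree at most $2m$, where $m=\lfloor(1-\delta)K\rfloor$. On $[-1,1]$ it majorizes the indicator of $I=[\cos\theta_0,\infty)$. For $0\le\operatorname{Re}\theta\le\pi$,
$$|g(\cos\theta)-\mathbf 1_{\operatorname{Re}\theta\le\theta_0}|\le Ce^{2m|\operatorname{Im}\theta|}(1+K|\operatorname{Re}\theta-\theta_0|)^{-M}.\tag{17}$$

*From $Q$ to $L$.* For real $|y|>1$, (17) gives $|g-\mathbf 1_I|\le CK^{-M/3}T_m^2$. By (14) and (15),
$$Q(I)\le Lg+o(\omega(\theta_0)/K).$$

*From $L$ to $P$.* Write $S+i\sqrt\varepsilon Z=\cos\theta$. Integrating the derivative of $\arccos$ vertically gives
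$$|\theta-\Theta|\le\min\{C\sqrt{|Z|}/K,\ \sqrt\varepsilon|Z|/\sin\Theta\}.$$
Thus $|g(\cos\theta)|\le Ce^{C\sqrt{|Z|}}$, and the event $|Z|>\log K$ contributes less than any power of $1/K$. Suppose $|Z|\le\log K$.

- If $\Theta$ is outside the window, (17) bounds $|g(\cos\theta)-g(S)|$ by $CK^{-M/4}e^{C\sqrt{|Z|}}$.
- If $\Theta$ is inside, then $|\theta-\Theta|=o(1/K)$. Cauchy's estimate on a disc of radius $1/K$ bounds the same difference by $o(1)(1+K|\Theta-\theta_0|)^{-M}$.

Integrating gives $Lg-Pg=o(\omega(\theta_0)/K)$.

Finally, (17) and the bound on $\int(\Phi-\operatorname{sgn})$ give
$$Pg-P(I)\le(1+\delta+o(1))\,\omega(\theta_0)/(2\lambda).$$
Letting $\delta\downarrow0$ proves the upper bound for $Q(I)-P(I)$. Reflection gives it for closed left half-lines. Open half-lines and the lower bounds follow by inclusion and complementation, since $P$ has no atoms. ∎

Let $Y$ be the nondecreasing function of $S$ with law $Q$, so that $\mathcal E=\mathbb E(Y-S)^2$. Put $J=[2K^{-2/3},\pi-2K^{-2/3}]$. For $\Theta\in J$, apply Lemma C.1 at $\theta_0=\Theta\pm(1+\delta)\pi/(2K)$, with $\delta$ arbitrarily small. This shows that $Y=\cos\Theta'$, where uniformly
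$$|\Theta'-\Theta|\le r_K,\qquad r_K=(1+o(1))\frac{\pi}{2K}.\tag{18}$$

The preimages of the atoms partition $J$ into cells. Each cell lies in the interval of radius $r_K$ about the angle of its atom. Any fixed interval of length $\ell$ in $(0,\pi)$ therefore contains at least $(\ell/\pi-o(1))K$ atom angles. Together with (16), this proves that **$N_0\sim K$ and that the atoms in $[-2,2]$ follow the arcsine law**.

The cells have total length $\pi-o(1)$, and their enclosing intervals have total length $\pi+o(1)$. On a compact subinterval of $(0,\pi)$, replacing the cells by these intervals thus changes the transport cost by $o(K^{-2})$. An interval centered at $\theta_i$ contributes
$$(1+o(1))\sin^2\theta_i\,\omega(\theta_i)\frac{(\pi/K)^3}{12}.$$
By (18), the rest of $J$ contributes at most $CK^{-2}$ times its probability. Summing and exhausting $(0,\pi)$, we obtain
$$\mathbb E[(Y-S)^2;\Theta\in J]\sim\frac{\pi^2}{12K^2}\mathbb E\sin^2\Theta.$$

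Outside $J$, monotonicity gives $|Y-S|\le CK^{-4/3}+(|Y|-1)_+$. Since $|T_m(y)|\ge m^2(|y|-1)_+$, (15) gives $\mathbb E(|Y|-1)_+^2=O(K^{-4})$. This region contributes $o(K^{-2})$, which proves part 3.

### C.4 Distant atoms

Parts 1 and 2 now follow if $N\le N_0+o(K)$. Distant atoms have tiny weights, so the moment estimates cannot count them. We count the zeros of $q-p$ instead.

**Step 1: $q-p$ has at least $2N$ zeros.** Let $y_i$ be the atoms. Since $G(y_i)=G'(y_i)=0$, the nonzero function $\varphi_\beta(q-p)/q$ is orthogonal to the $2N$ functions
$$e^{xy_1/\beta},\ xe^{xy_1/\beta},\ \dots,\ e^{xy_N/\beta},\ xe^{xy_N/\beta}.$$
By Rolle's theorem, a nonzero combination of the first $r+1$ of these has at most $r$ real zeros, counted with multiplicity. If $q-p$ had only $r<2N$ sign changes, some such combination would change sign at exactly the same points. This contradicts orthogonality.

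Now write $(q-p)(x)=\varphi_\beta(x)H(x/\eta)$. Direct calculation gives
$$H(t)=\tilde Q(e^{ty})-\tilde L(e^{ty}),\qquad\tilde Q=\sum_iQ(\{y_i\})e^{-y_i^2/(2\beta)}\delta_{\eta y_i/\beta}.$$
Here $\tilde L$ is defined by (4), with $\tilde\varepsilon=\varepsilon\eta/\beta$ and $d\tilde P=\sqrt{\beta/\eta}\,e^{-y^2/(2\eta)}dP$ in place of $\varepsilon$ and $P$. The measures $\tilde P$ and $P$ are comparable up to constants.

**Step 2: $H$ has no zeros for $|t|\ge C_1K^2$.** By reflection, it suffices to consider $t>0$. Let $m=\lfloor\gamma K\rfloor$, fix an integer $M>a+3$, and set
$$f(\cos\theta)=\Big(\frac{\sin(r\theta/2)}{r\sin(\theta/2)}\Big)^{2M},\qquad r=\lfloor m/M\rfloor.$$
Then $\deg f\le m$, $\|f\|_\infty=1$ and $\|f\|^2\asymp m^{-2a-2}$. Also $\|(1-y)f\|\le C_0m^{-2}\|f\|$, with $C_0$ independent of $\gamma$.

Put $y_*=1-2C_0/m^2$ and $g=m^2(y-y_*)f^2$. Then $Pg\ge C_0\|f\|^2$. For small fixed $\gamma$, (8) and (14) give $Qg\ge cK^{-2a-2}$. We split this integral into three regions.

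- On $y\le y_*$, we have $g\le0$.
- The region $y>2$ contributes $O(e^{-cK})$ for small $\gamma$, by (9) and (15).
- On $[y_*,2]$, the bound $|f(y)|\le e^{m\sqrt{2(y-1)_+}}$ gives $g\le Ce^{m^2(y-y_*)}$.

Consequently, for $t\ge K^2$,
$$\tilde Q(e^{ty})\ge cK^{-2a-2}e^{t-Ct/K^2}.$$
In the same range,
$$\tilde L(e^{ty})=e^{-\tilde\varepsilon t^2/2}\tilde P(e^{ty})\le CK^{-2a-2}e^{t-ct^2/K^4}.$$
Thus $H(t)>0$ for $t\ge C_1K^2$ if $C_1$ is large.

**Step 3: suppressing the endpoints restores positivity.** Fix $\delta\in(0,1)$, and let $\mu=\lfloor\delta K\rfloor$.

**Lemma C.2.** *Let $A=(2-y^2)(1-y^2)^{2\mu}\Pi^2$, where $\Pi$ is a nonzero polynomial of degree $r$. Suppose either that $r\le2K$ and $|t|\le K^{3/2}$, or that $r=o(K)$ and $|t|\le C_1K^2$. Then, uniformly in $t$,*
$$\tilde L(Ae^{ty})=(1+o(1))\tilde P(Ae^{ty})>0.$$

*Proof.* Put $\bar t=K+|t|$. We first show that
$$\|\psi'\|\le C\bar t\sqrt{m/K}\,\|\psi\|\tag{19}$$
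whenever $\psi=f(1-y^2)^\nu e^{ty/2}$, with $\deg f\le m$, $1\le m\le3K$ and $\mu/2\le\nu\le\mu$.

Let $w=(1-y)^{a+2\nu}(1+y)^{b+2\nu}e^{ty}$ and $u=w'/w$. For the weights $w$, $w/(1-y^2)$ and $w/(1-y^2)^2$, Lemma B.1 has $\kappa_1\le Cm\bar t$ and $\kappa_2\le C\bar t/K$. Hence
$$\int f'^2w\le\frac{Cm\bar t^2}K\int f^2w,\qquad\int\frac{f^2w}{(1-y^2)^2}\le\frac{C\bar t^2}{K^2}\int f^2w.$$
Integration by parts gives $\int f^2u^2w=-\int(2ff'u+f^2u')w$. Since $|u'|\le CK(1-y^2)^{-2}$,
$$\int f^2u^2w\le4\int f'^2w+2\int f^2|u'|w\le\frac{Cm\bar t^2}K\int f^2w.$$
These bounds imply (19), because
$$\|\psi'\|^2\le C\int\big[f'^2+f^2u^2+f^2(1-y^2)^{-2}\big]w.$$

Differentiating $\psi$ lowers $\nu$ by one and raises $\deg f$ by at most two. Let $j_0=\lfloor K/\sqrt{\log K}\rfloor$. We may iterate (19) up to $2j_0$ times, with the constant
$$\Lambda=C\bar t\sqrt{(r+2+4j_0)/K}.$$
In both cases of the lemma, $\varepsilon\Lambda^2\to0$. Write $\Psi=Ae^{ty}=\psi\cdot(2-y^2)\psi$, where $\psi=\Pi(1-y^2)^\mu e^{ty/2}$. By Leibniz's rule, the terms $1\le j<j_0$ in the series for $\tilde L\Psi$ have total size at most
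$$C(e^{2\varepsilon\Lambda^2}-1)\tilde P\Psi=o(\tilde P\Psi).$$

For the remaining terms, fix $y\in[-1,1]$ and an interval of length $1/K$ in $[-1,1]$ containing it. On that interval, $e^{ty}$ varies by a factor at most $e^{CK}$. Apply both bounds of (9) to $A$, rescaling the first to this interval. Since $\deg A\le CK$,
$$|\Psi(y+z)|\le e^{CK+CK^2|z|}\tilde P\Psi\qquad(z\in\mathbb C).$$
Cauchy's estimate with radius $j/K^2$ gives $|\Psi^{(j)}(y)|\le e^{CK}(CK^2)^j\tilde P\Psi$. The terms $j\ge j_0$ therefore total at most
$$e^{CK}\sum_{j\ge j_0}\frac{C^j}{j!}\,\tilde P\Psi=o(\tilde P\Psi),$$
because $j_0\log j_0\gg K$. ∎

**Step 4: counting.** For any polynomial $A$,
$$A(\partial_t)H(t)=\tilde Q(Ae^{ty})-\tilde L(Ae^{ty}).\tag{20}$$
Suppose $A$ has only real roots and (20) does not vanish on an interval. Then $H$ has at most $\deg A$ zeros there, by Rolle's theorem applied to each factor $\partial_t-y$. We take $A$ as in Lemma C.2, so that $A\le0$ for $|y|\ge\sqrt2$.

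For $|t|\le K^{3/2}$, let $\Pi$ be the monic polynomial whose roots are the atoms of $\tilde Q$ in $[-\sqrt2,\sqrt2]$. Its degree is at most $N_0\le2K$. Then $\tilde Q(Ae^{ty})\le0$, so (20) is negative by Lemma C.2. This range contains at most $2N_0+4\delta K+2$ zeros of $H$.

For $K^{3/2}\le t\le C_1K^2$, put $\ell=K^{-1/4}$ and use only the atoms of $\tilde Q$ in $[1-\ell,\sqrt2]$ as roots of $\Pi$. By the arcsine law of Section C.3, $\deg\Pi=o(K)$. Only atoms in $[-\sqrt2,1-\ell)$ can contribute positively, so
$$\tilde Q(Ae^{ty})\le e^{CK+t(1-\ell)}.$$
The leading coefficient of $A$ is $-1$. Chebyshev's extremal theorem therefore gives $\sup|A|\ge(\ell/8)^{\deg A}$ on $[1-\ell/2,1]$. By (9),
$$\tilde P(Ae^{ty})\ge e^{-CK\log K+t(1-\ell/2)}.$$
Since $t\ell\ge K^{5/4}$, Lemma C.2 again makes (20) negative. This range contains at most $4\delta K+o(K)$ zeros, and so does its reflection.

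Combining the three ranges with Steps 1 and 2 yields
$$2N\le2N_0+12\delta K+o(K).$$
As $\delta$ is arbitrary, $N=N_0+o(K)$. With Section C.3, this proves parts 1 and 2 and completes the proof of Theorem 5.3. ∎
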